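\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\val}{\mathrm{Val}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{Backward Induction Is Optimal for Acyclic Simple Stochastic Games, under the $k$-Cycle Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward induction solves an acyclic simple stochastic game with $n$ vertices in $O(n)$ arithmetic operations, but it uses $O(n^2)$ bit operations. We prove that the exponent $2$ is optimal under the $k$-Cycle hypothesis. This holds for deciding whether a value exceeds $1/2$, for finding an optimal strategy when there is only one player, and consequently for the feasibility of sparse linear programs. The length of the values is not the reason: given an evaluation order of bounded width, optimal strategies can be found in quasi-linear time. We also match the lower bound for games with cycles. Given a feedback vertex set of size $k$ and a bound $H\geq n$ on the expected length of the plays, a game can be solved exactly in $n^2(k\log H)^{O(1)}$ bit operations.
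\end{abstract}

\begin{center}
\bf keywords: algorithmic game theory $\cdot$ stochastic games $\cdot$ fine-grained complexity
\end{center}

\section*{Introduction}

A \emph{simple stochastic game} (SSG), as defined by Condon~\cite{condon}, is played with a token on a directed graph. Depending on the current vertex, the next arc is selected by player MAX, by player MIN or by a fair coin. MAX wants the token to end in a distinguished sink and MIN wants to prevent it. The value of a vertex is the probability that MAX wins from there when both play optimally.

The complexity of these games was open for over thirty years. In 2026 a quasi-polynomial algorithm was found~\cite{soleymani}, and a polynomial one came out of OpenAI's work on linear programming~\cite{openai}; see the exposition by Fearnley~\cite{fearnley}. Its exponent is very large, and the question is now how far it can be lowered. Conditional lower bounds exist for Markov decision processes with several qualitative objectives~\cite{cdhl}. We know of none that excludes an almost linear algorithm for Condon's problem.

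The natural place to look for such an algorithm is near the acyclic case, where the values are propagated backward from the sinks. Auger, Coucheney and Strozecki~\cite{acs} studied games which are almost acyclic. They obtained $O(n)$ arithmetic operations for a fixed number of cycles, and $O(n^{k+1})$ for a feedback vertex set of fixed size $k$, by nested dichotomies. Faster fixed point methods~\cite{cly,fearnley} can replace the dichotomies and reduce the number of acyclic games to be solved.

As noted in~\cite{acs}, the operands may have a linear number of bits. Hence backward induction takes quadratic time, and the dichotomy takes cubic time already for $k=1$. Yet a pair of strategies consists of $n$ bits, and the answer to Condon's problem of a single one. An algorithm has no obligation to write down the values, so one may hope to save these extra factors.

\subsection*{Our contribution}

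In Section~\ref{sec:acyclic} we show that acyclic games can count closed walks in a sparse graph. It follows that, under the $k$-Cycle hypothesis, no algorithm solves them in time $O(n^{2-\varepsilon})$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). The bound applies to general SSGs and to all the classes of~\cite{acs}, since they contain the acyclic games. It also applies to finding an optimal policy of a Markov decision process, and to sparse linear programming. For approximation, we show that the product of the size and the number of required bits cannot be beaten by a polynomial factor when this number is $n^\alpha$ with $0<\alpha\leq1$ (Theorem~\ref{th:precision}).

In Section~\ref{sec:coins} we obtain the quadratic bound for optimal strategies from the Strong Exponential Time Hypothesis instead, when the game may use polylogarithmically many biased coins.

The last two sections give algorithms. In Section~\ref{sec:width} we solve acyclic games of bounded width in quasi-linear time, although their values may occupy $\Theta(n^2)$ bits. In Section~\ref{sec:feedback} we solve in time $n^{2+o(1)}$ the games given with a feedback vertex set of size $n^{o(1)}$ and a bound $2^{n^{o(1)}}$ on the expected length of the plays (Theorem~\ref{th:feedback}). Under the $k$-Cycle hypothesis, the exponent of this class is therefore exactly $2$.

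Our lower bounds are conditional, and they say nothing about approximation to a constant precision. Our upper bound is not quadratic when plays can last $2^{\Omega(n)}$ steps.

\section{Definitions and standard results}

\begin{definition}[SSG]
An SSG is a directed graph with two sinks $\zero$ and $\one$, whose other vertices are partitioned into MAX, MIN and average vertices. Each of these has two outgoing arcs, possibly with the same head. The game is a \emph{one-player game} if it has no MIN vertex, and a \emph{Markov chain} if it has no MAX vertex either.
\end{definition}

We write $n$ for the number of vertices. A strategy selects one arc at each vertex of a player. At an average vertex the arc is drawn uniformly. Given strategies $\sigma$ for MAX and $\tau$ for MIN, let $\val_{\sigma,\tau}(x)$ be the probability of reaching $\one$ from $x$, and let
\[\val(x)=\max_\sigma\min_\tau\val_{\sigma,\tau}(x).\]
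A strategy is \emph{optimal} if it guarantees $\val(x)$ from every vertex $x$. The \emph{value problem} asks whether $\val(x)>1/2$ for a given $x$.

A game is \emph{stopping} if a sink is reached almost surely from every vertex, under every pair of strategies. Acyclic games are stopping. For a vector $w$ indexed by the vertices, let $Tw(x)$ be the maximum, the minimum or the average of $w$ on the successors of $x$, according to the type of $x$. Put $Tw(\zero)=0$ and $Tw(\one)=1$.

\begin{theorem}[\cite{condon} and {\cite[Lemma 1]{acs}}]\label{th:standard}
In a stopping SSG, $\val$ is the unique solution of $w=Tw$. A strategy is optimal if and only if each of its arcs $(x,y)$ satisfies $\val(x)=\val(y)$. Every value is a rational number of denominator at most $6^{n/2}$.
\end{theorem}

In an acyclic game the values are multiples of $2^{-n}$. Applying $T$ to one vertex at a time, starting from the sinks, computes them in $O(n^2)$ bit operations. This is \emph{backward induction}.

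Time is measured on a random access machine with words of logarithmic size. The notation $\Ot$ hides polylogarithmic factors, and $\|\cdot\|$ is the maximum norm. Lower bounds apply to randomized algorithms with bounded error. We use the following hypothesis, with cycle length $\ell$ since $k$ is reserved for feedback vertex sets.

\begin{definition}[$k$-Cycle hypothesis~\cite{ancona,lincolnvyas}]
For every $\varepsilon>0$ there is an integer $\ell$ such that no algorithm decides in time $O(m^{2-\varepsilon})$ whether a directed graph with $m$ arcs has a simple cycle of length $\ell$.
\end{definition}

To detect such a cycle, it is enough to count closed walks of length $\ell$. Indeed, colour the vertices at random with $\mathbb Z/\ell\mathbb Z$ and keep the arcs which increase the colour by one~\cite{ayz}. Every remaining closed walk of length $\ell$ is a simple cycle, and a given cycle survives with probability at least $\ell^{-\ell}$.

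\section{Acyclic SSGs}\label{sec:acyclic}

The reduction has two parts. Average vertices write the number of closed walks in the middle of the binary expansion of one value. Then MAX is made to read this expansion.

We denote by $\ave(x,y)$ and $\max(x,y)$ a new vertex of the corresponding type with successors $x$ and $y$. Three constructions are used repeatedly.
\begin{itemize}
\item Applying $x\mapsto\ave(x,\zero)$ exactly $i$ times divides a value by $2^i$.
\item In particular, a single chain $t_0=\one$, $t_{i+1}=\ave(t_i,\zero)$ provides vertices with $\val(t_i)=2^{-i}$.
\item Given $r\leq2^h$ vertices, their \emph{$h$-sum} is a vertex whose value is $2^{-h}$ times the sum of their values. Put them at distinct leaves of a complete binary tree of average vertices of depth $h$, and replace the unused subtrees by $\zero$. This takes at most $rh$ new vertices.
\end{itemize}

\subsection{Counting walks with average vertices}

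Let $D$ be a directed graph with $N\geq2$ vertices and $m$ arcs, with no parallel arcs and no isolated vertices, so that $N\leq2m$. Fix $\ell\geq1$ and set
\[h=\lceil\log_2N\rceil,\qquad b=(\ell+1)h+2.\]
The graph has at most $N^{\ell+1}<2^{b-1}$ walks of length $\ell$.

In the next lemma, a walk is delayed once according to its first vertex and once according to its last, so that the total delay tells whether they are equal. Potechin and Shallit~\cite{potechin} used this device to reduce triangle detection to acceptance by unary automata.

\begin{lemma}\label{lem:walks}
Let $u_0,\dots,u_{s-1}$ be distinct vertices of $D$, let $a_{ij}$ be the number of walks of length $\ell$ from $u_i$ to $u_j$, and let $P=h\ell+1+2b(s-1)$. One can build, in time $\Ot(\ell m)$, an acyclic Markov chain with $O(\ell mh)$ vertices and a vertex of value $Z/2^P$, where
\[Z=\sum_{i,j}a_{ij}\,2^{b(s-1+j-i)}.\]
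In base $2^b$, the digit of $Z$ of weight $2^{b(s-1)}$ is $\sum_ia_{ii}$, and the most significant of its $b$ bits is $0$.
\end{lemma}

\begin{proof}
Let $g_0(u_i)=t_{bi}$, and let $g_0(v)=\zero$ for the other vertices $v$ of $D$. For $1\leq r\leq\ell$, let $g_r(v)$ be the $h$-sum of the vertices $g_{r-1}(u)$ over the arcs $(u,v)$ of $D$. Expanding the sums gives
\[\val(g_\ell(u_j))=2^{-h\ell}\sum_ia_{ij}2^{-bi}.\]
Let $o_{-1}=\zero$. For $0\leq j<s$, divide the value of $o_{j-1}$ by $2^{b-1}$, and let $o_j$ be the average of the resulting vertex and $g_\ell(u_j)$. Then
\[\val(o_j)=\tfrac12\val(g_\ell(u_j))+2^{-b}\val(o_{j-1}),\]
and therefore
\[\val(o_{s-1})=2^{-h\ell-1}\sum_{i,j}a_{ij}2^{-b(i+s-1-j)}=Z/2^P.\]
The sums use at most $\ell mh$ vertices and the two chains $O(sb)$. Since $\sum_{i,j}a_{ij}<2^{b-1}$, there is no carry between the digits of $Z$, and each of them is smaller than $2^{b-1}$.
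\end{proof}

\subsection{Reading digits with MAX vertices}

A comparison of two numbers only sees the first bit at which they differ. To reach the middle of $Z$ we remove the leading bits one at a time with the map $y\mapsto|2y-1|$. This map is not monotone, whereas a game is. We therefore represent $y$ by a difference of two values. Subtraction is eliminated in a related way in~\cite{balaji}.

\begin{lemma}\label{lem:read}
Let $x$ be a vertex of an acyclic Markov chain, with $\val(x)=Z/2^P$ for a known $P$ and an unknown integer $Z$. Let $\beta_1\dots\beta_{P+1}$ be the binary expansion of $Z$, most significant bit first. By adding $O(P)$ vertices, one obtains an acyclic one-player game with MAX vertices $\max(p_j,q_j)$, for $0\leq j\leq P$, such that $\val(p_j)\neq\val(q_j)$ and
\[\val(p_j)>\val(q_j)\iff\beta_{j+1}=\beta_j,\]
with the convention $\beta_0=1$. In particular, the optimal strategy gives $Z$ in linear time.
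\end{lemma}

\begin{proof}
Define
\begin{align*}
p_0&=\ave(x,t_{P+1}), & p_{j+1}&=\ave(\max(p_j,q_j),\zero),\\
q_0&=t_1, & q_{j+1}&=\ave(\ave(p_j,q_j),t_{3j+3}).
\end{align*}
Let $y_0=(2Z+1)/2^{P+2}$ and $y_{j+1}=|2y_j-1|$. We claim that the difference $d_j=\val(p_j)-\val(q_j)$ equals $8^{-j}(y_j-\frac12)$. This is true for $j=0$. The maximum of two numbers exceeds their average by half their distance, so by induction
\[d_{j+1}=\frac12\left(\frac{|d_j|}{2}-8^{-j-1}\right)=\frac12\left(\frac{8^{-j}y_{j+1}}{4}-8^{-j-1}\right)=8^{-j-1}\left(y_{j+1}-\frac12\right).\]

In binary, $y_0=0.\beta_1\dots\beta_{P+1}1$. On such an expansion, the map $y\mapsto|2y-1|$ deletes the leading bit and keeps the final $1$. It replaces every other bit by $1$ if it equals the deleted bit, and by $0$ otherwise. Hence, for $0\leq j\leq P$,
\[y_j=0.[\beta_{j+1}=\beta_j]\dots[\beta_{P+1}=\beta_j]\,1,\]
where brackets denote truth values. Thus $y_j\neq\frac12$, and $y_j>\frac12$ exactly when $\beta_{j+1}=\beta_j$.
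\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{th:main}
Suppose that one of the following problems can be solved in time $O(n^c)$, with $c\geq1$:
\begin{enumerate}
\item deciding which of two vertices of distinct values has the larger value, in an acyclic one-player game with $n$ vertices;
\item finding an optimal strategy of an acyclic one-player game with $n$ vertices;
\item the value problem for acyclic SSGs with $n$ vertices;
\item deciding the feasibility of a system of linear inequalities with $n$ nonzero coefficients, where all coefficients and right-hand sides are in $\{0,\pm1,\pm2\}$.
\end{enumerate}
Then, for every fixed $\ell$, the closed walks of length $\ell$ in a directed graph with $m$ arcs can be counted in time $\Ot(m^c)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:walks} to all the vertices of the graph, and then Lemma~\ref{lem:read}. The game has $O(m\log m)$ vertices. The number of closed walks is written on $b$ consecutive bits of $Z$, and the first of them is $0$. One comparison of $p_j$ with $q_j$ gives the next bit from the previous one. So $b-1=O(\log m)$ instances of problem 1 suffice. A randomized algorithm is repeated $O(\log m)$ times on each instance.

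It remains to reduce problem 1, for two vertices $p$ and $q$ of a game $G$, to the other problems with a linear increase in size.

For problem 2, add the vertex $\max(p,q)$ and look at the arc chosen there.

For problem 3, add a copy of the non-sink vertices of $G$, in which MAX is replaced by MIN and the roles of the two sinks are exchanged. By backward induction, the copy $\bar q$ of $q$ has value $1-\val(q)$. Hence $\ave(p,\bar q)$ has value larger than $\frac12$ if and only if $\val(p)>\val(q)$.

For problem 4, let $Mw\geq a$ be the following system:
\begin{itemize}
\item $w(\zero)\geq0$ and $w(\one)\geq1$;
\item $w(x)\geq w(y)$ for each arc $(x,y)$ leaving a MAX vertex;
\item $2w(x)\geq w(y)+w(z)$ for each average vertex $x$ with successors $y$ and $z$.
\end{itemize}
The vector $\val$ is a solution, and by backward induction every solution is at least $\val$. So $\val$ is the unique solution minimizing $\sum_xw(x)$. By linear programming duality, the system
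\[Mw\geq a,\qquad f\geq0,\qquad M^{\top}f=(1,\dots,1)^{\top},\qquad\sum_xw(x)=a^{\top}f\]
is feasible and forces $w=\val$. It remains feasible after adding $w(p)\geq w(q)$ exactly when $p$ has the larger value, and it has $O(n)$ nonzero coefficients.
\end{proof}

\begin{corollary}\label{cor:main}
Under the $k$-Cycle hypothesis, none of the four problems can be solved in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. For the first three, backward induction attains the exponent $2$.
\end{corollary}

A weaker bound follows from a different assumption. The $3$-uniform hyperclique hypothesis states that, for $\ell>3$ and $\varepsilon>0$, cliques of size $\ell$ in $3$-uniform hypergraphs with $N$ vertices cannot be detected in time $O(N^{\ell-\varepsilon})$. This problem reduces to detecting a cycle of length $\ell$ in a directed graph with $O(N^{\ell-\lceil\ell/3\rceil+1})$ arcs, built within the same time bound~\cite{lvw}. Letting $\ell$ grow, we get $c\geq3/2$ in Theorem~\ref{th:main} under that hypothesis.

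If the bits of a value are part of the output, no player is needed to read them.

\begin{theorem}\label{th:precision}
Let $0<\alpha\leq1$, $\varepsilon>0$ and $L=\lceil n^\alpha\rceil$. Under the $k$-Cycle hypothesis, the value of one vertex of an acyclic Markov chain with $n$ vertices cannot be approximated within $2^{-L}$ in time $O((nL)^{1-\varepsilon})$.
\end{theorem}

\begin{proof}
Fix $\ell$, and let $n=\Theta(m\log m)$ be a bound on the size of the chains of Lemma~\ref{lem:walks}. We pad them to this size. For large $m$, split the vertices of $D$ into $\Ot(n/L)$ groups of size at most $L/(4b)$, and apply the lemma to each group. Then $P\leq L/2$, so an approximation within $2^{-L}$ determines $Z$. It thus gives the number of closed walks starting in the group. The total time is
\[\Ot\left(\frac nL\left(n+(nL)^{1-\varepsilon}\right)\right)=\Ot\left(m^{2-\min(\alpha,\varepsilon)}\right),\]
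and this exponent does not depend on $\ell$.
\end{proof}

\section{SSGs with few biased coins}\label{sec:coins}

In this section only, the input also contains a list of \emph{coins}, which are probabilities written in binary. An average vertex may refer to one of them, and it then takes its first arc with that probability. The \emph{size} of the game is its number of vertices plus the total length of the list. Lemma~\ref{lem:read} applies without change.

The Strong Exponential Time Hypothesis (SETH) has the following consequence~\cite{williams05}. Given two sets $A,B\subseteq\{0,1\}^d$ of $N$ vectors, with $d=\lceil\log_2N\rceil^2$, one cannot decide in time $O(N^{2-\varepsilon})$ whether a vector of $A$ is orthogonal to a vector of $B$. We encode all of $A$ in $d$ coins. This is an integer version of the interpolation argument of Williams~\cite{williams16}.

\begin{theorem}
Under SETH, for any $\varepsilon>0$, an optimal strategy of an acyclic one-player game of size $n$ with $O(\log^2n)$ coins cannot be found in time $O(n^{2-\varepsilon})$.
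\end{theorem}

\begin{proof}
Assign to the vectors $a\in A$ the first $N$ primes $\pi_a$ larger than $N$. Their product is less than $2^Q$ for some $Q=O(N\log N)$. For $1\leq i\leq d$, compute an integer $0\leq c_i<2^Q$ such that $c_i\equiv1-a_i\pmod{\pi_a}$ for all $a\in A$. The coins are $2^{-Q}$ and the numbers $c_i2^{-Q}$.

For each $v\in B$, build a path of $d$ average vertices along their first arcs, ending in $\one$. All the second arcs go to $\zero$. The $i$-th vertex uses the coin $c_i2^{-Q}$ if $v_i=1$, and the coin $2^{-Q}$ otherwise. With $h=\lceil\log_2N\rceil$, the $h$-sum of the first vertices of these paths has value $Z/2^{Qd+h}$, where
\[Z=\sum_{v\in B}\ \prod_{i:\,v_i=1}c_i.\]
Modulo $\pi_a$, the product is $1$ if $v$ is orthogonal to $a$, and $0$ otherwise. As $\pi_a>N$, the residue of $Z$ is the number of vectors of $B$ orthogonal to $a$.

Lemma~\ref{lem:read} gives a game of size $\Ot(N)$ whose optimal strategy reveals $Z$. The primes, the integers $c_i$ and all the residues of $Z$ are computed in time $\Ot(N)$, by sieving and fast Chinese remaindering~\cite{gathen}.
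\end{proof}

\section{Acyclic SSGs of bounded width}\label{sec:width}

We return to fair coins, and show that long values do not by themselves make a game hard.

\begin{definition}
An \emph{evaluation order} of an acyclic SSG lists the sinks first, and every other vertex after its successors. A vertex among the first $i$ is \emph{live} at time $i$ if it is a successor of a vertex not among the first $i$. The \emph{width} of the order is the largest number of vertices live at the same time.
\end{definition}

The chain $t_0,t_1,\dots$ has bounded width, and its values already have $\Theta(n^2)$ binary digits in total. We avoid writing them by means of the following result.

\begin{lemma}[Frank and Tardos~\cite{franktardos}]\label{lem:ft}
Fix $d$. Given an integer $s\geq1$ and a vector $v\in\mathbb Q^d$ of bit length $B$, one can compute in time $\Ot(B+s)$ a vector $v'\in\mathbb Z^d$ of bit length $O(s)$ such that $a\cdot v$ and $a\cdot v'$ have the same sign for every $a\in\mathbb Z^d$ with $\sum_i|a_i|\leq2^{s+1}$.
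\end{lemma}

The algorithm of~\cite{franktardos} consists, for fixed $d$, of a bounded number of lattice reductions and arithmetic operations. The stated time is obtained by using the quasi-linear lattice reduction of~\cite{nsv}. We combine it with the recursion of fast gcd algorithms~\cite{schonhage}.

\begin{theorem}
Optimal strategies of an acyclic SSG, given with an evaluation order of fixed width, can be found in time $\Ot(n)$.
\end{theorem}

\begin{proof}
Consider a segment of $s$ consecutive non-sink vertices. Give arbitrary values $v$ to the vertices live at its beginning, and run backward induction on the segment, breaking ties in favour of the first arc. Every computed value is a convex combination of the coordinates of $v$, with weights in $2^{-s}\mathbb Z$ which depend only on the choices made so far. Each new choice is therefore given by the sign of some $a\cdot v$, where $a$ is an integer vector determined by the earlier choices and $\sum_i|a_i|\leq2^{s+1}$. By induction, the vector $v'$ of Lemma~\ref{lem:ft} leads to the same choices as $v$.

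The following procedure outputs these choices. It returns the matrix which, for these choices, maps the live values at the beginning of the segment to those at its end.
\begin{enumerate}
\item Compute $v'$. If $s=1$, conclude directly.
\item Call the procedure on the first half of the segment with $v'$, obtaining $M_1$.
\item Call it on the second half with $M_1v'$, obtaining $M_2$. Return $M_2M_1$.
\end{enumerate}
The vectors $v'$ and $M_1v'$ and the matrices have $O(s)$ bits. So every call receives a vector of length linear in its own segment, and it takes time $\Ot(s)$ besides its two recursive calls. Applied to all the non-sink vertices, with the true values of the sinks, the procedure takes time $\Ot(n)$. Its choices are optimal by Theorem~\ref{th:standard}.
\end{proof}

\section{Feedback vertex set}\label{sec:feedback}

We are now given a set $X$ of $k\geq1$ non-sink vertices which meets every cycle. We are also given a \emph{horizon} $H\geq n$, that is, a bound on the expected number of moves before a sink is reached, from any vertex and under any pair of strategies. In particular the game is stopping. We may assume that $H$ is a power of two.

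As in~\cite{acs}, we turn the vertices of $X$ into sinks and search for their values. However, we never solve the remaining acyclic game at full precision. We compute one more bit of all the values at a time, using only numbers of $O(\log H)$ bits. This is iterative refinement with exact residuals, used by Wan~\cite{wan} for linear systems.

\subsection{Fixed points at low precision}

\begin{lemma}\label{lem:stable}
If $w(\zero)=0$, $w(\one)=1$ and $\|Tw-w\|\leq\eta$, then $\|w-\val\|\leq\eta H$.
\end{lemma}

\begin{proof}
Let $\sigma$ choose successors maximizing $w$, and let $\tau$ be optimal. Under $(\sigma,\tau)$, each move decreases $w$ by at most $\eta$ in expectation. Hence $w\leq\val_{\sigma,\tau}+\eta H\leq\val+\eta H$. The other inequality is symmetric.
\end{proof}

We use the search algorithm behind the polynomial-time solution of SSGs, in dimension $k$ only.

\begin{theorem}[\cite{openai}, see {\cite[Sections 2 and 3]{fearnley}}]\label{th:hidden}
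Let $z\in\{1,\dots,K\}^k$ be an unknown vector with even coordinates. Suppose that an oracle maps every $u\in\{1,\dots,K\}^k$ to $k$ signs and that, whenever $|u_i-z_i|=\|u-z\|$, the $i$-th sign is $+$ if and only if $u_i\leq z_i$. Then $z$ can be found deterministically with $(k\log K)^{O(1)}$ queries and bit operations.
\end{theorem}

The application to contractions is in~\cite{fearnley}. We need a version which tolerates rounding errors, so we include a proof.

\begin{lemma}\label{lem:contraction}
Let $\Phi:\mathbb R^k\to\mathbb R^k$ be $(1-\gamma)$-Lipschitz, with $0<\gamma<1$, and let its fixed point $\hat u$ lie in $[-R,R]^k$. Let $R/\rho$ be a positive even integer. With $(k\log(R/\rho+2))^{O(1)}$ evaluations of $\Phi$ within $\rho$, at points of $\rho\mathbb Z^k$ of norm $O(R)$, one can find $u\in[-R,R]^k$ such that $\|\Phi(u)-u\|\leq10\rho/\gamma$. The remaining time is polynomial in $k$ and in the lengths of the numbers involved.
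\end{lemma}

\begin{proof}
Let $z\in2\rho\mathbb Z^k\cap[-R,R]^k$ be such that $\|z-\hat u\|\leq\rho$. We search for $z$ by Theorem~\ref{th:hidden}, identifying $\rho\mathbb Z\cap[-R-\rho,R]$ with $\{1,\dots,2R/\rho+2\}$.

On a query $u$, compute $y$ with $\|y-\Phi(u)\|\leq\rho$. If $\|y-u\|\leq7\rho/\gamma$, stop and return the projection of $u$ on $[-R,R]^k$. The projection moves $u$ by at most $\rho$, so its residual is at most $7\rho/\gamma+3\rho\leq10\rho/\gamma$. Otherwise, answer with the signs of $y-u$.

These answers are valid. Let $\Delta=\|u-\hat u\|$. We have $2\Delta\geq\|\Phi(u)-u\|>6\rho/\gamma$, so $\gamma\Delta>3\rho$ and $u\neq z$. If $z_i-u_i=\|z-u\|$, then $\hat u_i-u_i\geq\Delta-2\rho$, and
\[y_i\geq\hat u_i-(1-\gamma)\Delta-\rho\geq u_i+\gamma\Delta-3\rho>u_i.\]
The case $u_i-z_i=\|z-u\|$ is symmetric. So if we never stop, the search returns $z$, and $\|\Phi(z)-z\|\leq2\rho$.
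\end{proof}

\subsection{One bit at a time}

\begin{theorem}\label{th:feedback}
Given an SSG with a feedback vertex set of size $k\geq1$ and a horizon $H\geq n$, all values can be approximated within $2^{-L}$, for any integer $L\geq1$, in time $nL(k\log H)^{O(1)}$. Optimal strategies and the exact values can be computed in time $n^2(k\log H)^{O(1)}$.
\end{theorem}

\begin{proof}
We construct vectors $w_0,w_1,\dots$ which are correct on the sinks, such that $2^jw_j$ is integral and
\begin{equation}\label{eq:invariant}
\|Tw_j-w_j\|\leq2\cdot2^{-j}.
\end{equation}
By Lemma~\ref{lem:stable}, this gives $\|w_j-\val\|\leq2H2^{-j}$. We start with the indicator vector of $\one$. Phase $j$ does not read $w_j$. It only uses the integers
\begin{align*}
r(x,y)&=2^j\big(w_j(y)-w_j(x)\big)&&\text{for an arc leaving a MAX or MIN vertex $x$,}\\
r(x)&=2^j\big(w_j(y)+w_j(z)-2w_j(x)\big)&&\text{for an average $x$ with successors $y,z$.}
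\end{align*}

\emph{Keeping the labels short.} By~(\ref{eq:invariant}), $|r(x)|\leq4$. If $|r(x,y)|>4H$, then $\val(y)\neq\val(x)$, and we delete the arc. By Theorem~\ref{th:standard} this changes neither the values nor the optimal strategies, and $H$ is still a horizon. Inequality~(\ref{eq:invariant}) is preserved, because an arc attaining $Tw_j(x)$ has a label of absolute value at most $2$ and is kept. All labels now have $O(\log H)$ bits.

\emph{The equation for the next bit.} For a vector $e$ which vanishes on the sinks, put
\[Se=2^{j+1}\big(T(w_j+2^{-j-1}e)-w_j\big).\]
At a MAX or MIN vertex, $Se(x)$ is the maximum or the minimum of $2r(x,y)+e(y)$. At an average vertex it is $r(x)+\frac12(e(y)+e(z))$. The map $S$ is $1$-Lipschitz, and it has the fixed point $e^*=2^{j+1}(\val-w_j)$, of norm at most $4H$.

It suffices to find an integer vector $e$, vanishing on the sinks, with $\|Se-e\|\leq2$. Then $w_{j+1}=w_j+2^{-j-1}e$ satisfies~(\ref{eq:invariant}), and the new labels are
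\[2r(x,y)+e(y)-e(x)\qquad\text{and}\qquad2r(x)+e(y)+e(z)-2e(x).\]

\emph{Reduction to dimension $k$.} For $u\in\mathbb R^X$, let $E(u)$ be the vector which equals $u$ on $X$, vanishes on the sinks, and satisfies $e(x)=Se(x)$ at every other vertex. It is defined by backward induction, since $X$ meets every cycle. Let $F(u)$ be the restriction of $SE(u)$ to $X$. Then $F$ is $1$-Lipschitz, and it fixes the restriction $u^*$ of $e^*$ to $X$.

Set $\gamma=1/(64H)$, $\rho=\gamma/64$ and $\Phi=(1-\gamma)F$. The fixed point $\hat u$ of $\Phi$ satisfies
\[\|\hat u-u^*\|\leq(1-\gamma)\|\hat u-u^*\|+\gamma\|u^*\|,\]
hence $\|\hat u\|\leq2\|u^*\|\leq8H$. Apply Lemma~\ref{lem:contraction} with $R=8H$, and let $u$ be its output. We have $\|F(u)\|\leq\|u-u^*\|+\|u^*\|\leq16H$, so that
\[\|SE(u)-E(u)\|=\|F(u)-u\|\leq10\rho/\gamma+16H\gamma<\tfrac12.\]
Compute $E(u)$ within $\rho$ and round it to the nearest integer vector $e$. Then $\|e-E(u)\|\leq\frac34$, which gives $\|Se-e\|\leq\frac12+2\cdot\frac34=2$.

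\emph{Complexity.} To evaluate $E$, $F$ and $\Phi$ within $\rho$, round every average to a multiple of $\rho/H$. The errors add up along paths of at most $n\leq H$ vertices. All the numbers are $O(nH)$ in absolute value, so they have $O(\log H)$ bits. A phase therefore takes time $n(k\log H)^{O(1)}$. We run $J=L+1+\log_2H$ phases, and only then add up the $J$ corrections of each vertex, in one pass with carries. This gives the first bound.

Two distinct values differ by at least $6^{-n}$. So for $L=3n+2$, a successor which is best for $w_J$ is also best for $\val$, and we obtain optimal strategies. At this precision each exact value is recovered from its continued fraction expansion, in time $\Ot(J)$~\cite{schonhage}.
\end{proof}

An acyclic game has horizon $n$. Under the $k$-Cycle hypothesis, Corollary~\ref{cor:main} and Theorem~\ref{th:precision} thus show that Theorem~\ref{th:feedback} is optimal up to a factor $n^{o(1)}$ when $k\log H=n^{o(1)}$, both for optimal strategies and for $L=\lceil n^\alpha\rceil$ with $0<\alpha\leq1$. We do not know whether time $n^{2+o(1)}$ can be reached without a bound on the horizon, even with one feedback vertex.

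\begin{thebibliography}{99}

\bibitem{ayz} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4), 1995.

\bibitem{ancona} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams and N.~Wein. Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.

\bibitem{acs} D.~Auger, P.~Coucheney and Y.~Strozecki. Finding optimal strategies of almost acyclic simple stochastic games. arXiv:1402.0471, 2014.

\bibitem{balaji} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A.~P\'erez and M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019.

\bibitem{cdhl} K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger and V.~Loitzenbauer. Model and objective separation with conditional lower bounds: disjunction is harder than conjunction. In \emph{LICS}, 2016.

\bibitem{cly} X.~Chen, Y.~Li and M.~Yannakakis. Quadratic speedup for computing contraction fixed points. arXiv:2602.10296, 2026.

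\bibitem{condon} A.~Condon. The complexity of stochastic games. \emph{Information and Computation}, 96(2), 1992.

\bibitem{fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{franktardos} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1), 1987.

\bibitem{gathen} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem{lvw} A.~Lincoln, V.~Vassilevska Williams and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{SODA}, 2018.

\bibitem{lincolnvyas} A.~Lincoln and N.~Vyas. Algorithms and lower bounds for cycles and walks: small space and sparse graphs. In \emph{ITCS}, 2020.

\bibitem{nsv} A.~Novocin, D.~Stehl\'e and G.~Villard. An LLL-reduction algorithm with quasi-linear time complexity. In \emph{STOC}, 2011.

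\bibitem{openai} OpenAI. Manuscript on a strongly polynomial algorithm for linear programming, Section~6, 2026.

\bibitem{potechin} A.~Potechin and J.~Shallit. Lengths of words accepted by nondeterministic finite automata. \emph{Information Processing Letters}, 162, 2020.

\bibitem{schonhage} A.~Sch\"onhage. Schnelle Berechnung von Kettenbruchentwicklungen. \emph{Acta Informatica}, 1, 1971.

\bibitem{soleymani} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

\bibitem{wan} Z.~Wan. An algorithm to solve integer linear systems exactly using numerical methods. \emph{Journal of Symbolic Computation}, 41(6), 2006.

\bibitem{williams05} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348, 2005.

\bibitem{williams16} R.~Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. In \emph{CCC}, 2016.

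\end{thebibliography}

\end{document}
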